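# Multiplying PSDDs with Locally Compatible Vtrees: A Two-Thirds Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Probabilistic Sentential Decision Diagrams (PSDDs) can be multiplied in polytime when their vtrees are compatible. We ask what happens to a product of $k$ PSDDs when every $j$ of the vtrees are compatible, but the whole collection is not. We show that there is a sharp threshold. Fix $k$ and $j$, and consider polynomial-size inputs over $n$ variables. If $j \ge 2k/3$, the product can be compiled into a decomposable and deterministic arithmetic circuit in time $2^{o(n)}$. If $j<2k/3$, it can require decomposable circuits of size $2^{\Omega(n)}$. For pairwise compatible vtrees we obtain tight bounds: two PSDDs have a product of polynomial size, three need size $2^{\Theta(\sqrt{n\log n})}$, and four need size $2^{\Theta(n)}$. All size bounds are unconditional.

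## 1 Introduction

Multiplication is the operation by which separately obtained factors are combined into one model. It is intractable for decomposable arithmetic circuits (ACs) in general. Shen et al. [2016] showed that it is tractable for PSDDs [Kisa et al., 2014]. The two PSDDs may even be over different variables, provided that their vtrees are *compatible*, meaning that both are projections of a single vtree.

When compiling a graphical model, Shen et al. obtain compatibility by choosing a global vtree first. This option is lost when the factors have been learned or compiled separately. Each pair of factors may then agree on how to organize its shared variables without there being a vtree that suits them all. For example, the variable orders $(A,B)$, $(B,C)$ and $(C,A)$ are compatible in pairs but not together. Is such local agreement of any use in multiplying all the factors?

We show that it is, and we determine how much agreement is needed to avoid an exponential blowup: any two thirds of the vtrees should be compatible. To benefit from this agreement, one has to leave the class of PSDDs. The output is instead a decomposable and deterministic AC, which still supports marginals and MAP. Table 1 collects the results.

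Table 1: Worst-case size of the product of $k$ polynomial-size PSDDs over $n$ variables, when every $j$ of their vtrees are compatible ($k$ and $j\ge2$ are fixed). The first row is due to Shen et al. [2016].

| | as a PSDD | as a decomposable and deterministic AC |
|---|---|---|
| $j=k$ | polynomial | polynomial |
| $j=2,\ k=3$ | $2^{\Theta(n)}$ | $2^{\Theta(\sqrt{n\log n})}$ |
| $2k/3\le j<k$ | $2^{\Theta(n)}$ | between $2^{\Omega(\sqrt{n\log n})}$ and $2^{o(n)}$ |
| $j<2k/3$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

The upper bounds hold for vtrees of any shape. They follow from two separator theorems for locally compatible trees, which are our main technical contribution. The lower bounds already hold for inputs with right-linear vtrees.

Section 2 defines local compatibility, and Section 3 reduces multiplication to finding separators in vtrees. Section 4 treats three PSDDs, and Section 5 establishes the threshold for $k$ PSDDs. Related work is covered in Section 6, and Section 7 concludes. All proofs are in the Appendix.

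## 2 Arithmetic Circuits and Compatible Vtrees

Variables are binary unless stated otherwise, and $\log$ is to base 2. The size of a circuit counts its nodes and edges. Constants in asymptotic notation may depend on $k$.

**Definition 1 (Arithmetic Circuit)** *An AC is a rooted DAG of $+$-nodes and $*$-nodes whose leaves are indicators $\lambda_x$ and non-negative parameters. It is* decomposable *if the children of each $*$-node mention disjoint variables, and* smooth *if the children of each $+$-node mention the same variables. It is* deterministic *if no complete instantiation gives a $+$-node two non-zero children.*

A *vtree* is a full binary tree, with left and right children distinguished, whose leaves correspond one-to-one to variables. The set of variables under a vtree node is called a *clade*.

**Definition 2 (PSDD)** *A PSDD node for a vtree leaf $X$ is a distribution over $X$ or the zero function. A PSDD node for an internal vtree node is a set of elements $(p_i,q_i,\alpha_i)$, and has value $\sum_i\alpha_ip_iq_i$. The* primes *$p_i$ are nodes for the left child, the* subs *$q_i$ are nodes for the right child, and the $\alpha_i$ are normalized non-negative weights. The Boolean functions underlying the primes are consistent, mutually exclusive and exhaustive.*

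A vtree is *right-linear* if all left children are leaves, in which case it amounts to a variable order. Suppose a satisfiable Boolean function is computed by reading the variables in order, with at most $w$ live states at each position. Then the uniform distribution on its models has a right-linear PSDD of size $O(wn)$, with one node per position and state.

The *projection* $v|\mathbf Y$ of a vtree $v$ is obtained by deleting the subtrees that have no variable in $\mathbf Y$ and suppressing nodes with one child. Its clades are the non-empty sets $K\cap\mathbf Y$, where $K$ is a clade of $v$. We allow the empty vtree.

**Definition 3 (Local Compatibility)** *Vtrees $v_1,\dots,v_k$ over $\mathbf X_1,\dots,\mathbf X_k$ are* compatible *if some vtree $v$ satisfies $v|\mathbf X_i=v_i$ for all $i$. They are* $j$-compatible *if every $j$ of them are compatible.*

We apply the same terms to PSDDs with these vtrees. Throughout, $\mathbf X=\mathbf X_1\cup\dots\cup\mathbf X_k$ and $n=|\mathbf X|$. Note that $j$-compatibility is preserved when all vtrees are projected on a subset of $\mathbf X$.

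Two vtrees *agree* if they have the same projection on their common variables. The *overlap graph* of a collection joins two vtrees when they share a variable. The following elementary fact shows that the difficulty comes from cycles in this graph.

**Theorem 1** *Vtrees that agree pairwise and whose overlap graph is a forest are compatible. In particular, two vtrees are compatible iff they agree.*

## 3 Compiling Products by Separating Vtrees

A product of PSDDs can be decomposed by case analysis in two ways. We can fix the value of a variable, which gives two cases. We can also fix the PSDD node that is used at a vtree node, which gives at most $s$ cases for a PSDD of size $s$. Our separators use both.

**Definition 4 (Separator)** *Suppose that some clades of each vtree $v_i$ have been selected as its* cuts. *Two variables of $\mathbf X_i$ are in the same* piece *of $v_i$ if they belong to the same cuts of $v_i$. Two variables are* linked *if they are in the same piece of some vtree.*

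*An* $(a,c)$-separator *consists of at most $a$ deleted variables and at most $c$ cuts in total, such that each connected component of the link graph on the remaining variables has at most $n/2$ variables.*

**Theorem 2** *Consider $k$ PSDDs of size at most $s$, and a non-decreasing function $\omega \ge 0$. Suppose that for every $\mathbf Y\subseteq\mathbf X$ with $|\mathbf Y|\ge2$, the projections of the vtrees on $\mathbf Y$ have an $(a,c)$-separator with $a+c\log s\le\omega(|\mathbf Y|)$. Then the product has a decomposable and deterministic AC of size*

$$s^{O(1)}2^{W},\qquad\text{where } W=\sum_{0\le t\le\log n}\omega(n/2^t).$$

*The AC can be built within the same time bound, plus the time to find at most $n$ separators.*

## 4 Multiplying Three PSDDs

The first case of interest is that of three pairwise compatible PSDDs. We state its lower bounds for every $k\ge3$, since the constructions are the same. We begin by showing that the product cannot in general be kept as a PSDD.

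**Theorem 3** *For every $k\ge3$ and arbitrarily large $n$, there are $k$ PSDDs of size $O(n)$ that are $(k-1)$-compatible and whose normalized product requires a PSDD of size $2^{\Omega(n)}$ for every vtree.*

The situation changes if we accept any decomposable and deterministic AC as output. The reason is a structural property of three pairwise compatible vtrees. Take a clade of the first vtree, carry it to the second through their shared variables, then to the third, and back to the first. It may return as a smaller clade. Repeating this process unwinds the three vtrees into a chain of pieces, in which only consecutive pieces overlap. A short stretch of the chain can be split with a few cuts, and a long stretch contains a place where few variables are shared.

**Theorem 4** *For every integer $\ell\ge1$, three pairwise compatible vtrees over $n\ge2$ variables have a $(2n/\ell,\ 6\ell+6)$-separator, which can be found in polytime.*

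Balancing the two costs gives the following algorithm.

**Theorem 5** *Three pairwise compatible PSDDs of size at most $s$ can be multiplied into a decomposable and deterministic AC in time $s^{O(1)}\,2^{O(\sqrt{n\log s})}$.*

For polynomial-size inputs, the exponent is $O(\sqrt{n\log n})$. This is optimal, including the logarithm, even if the output need not be deterministic.

**Theorem 6** *For every $k\ge3$ and arbitrarily large $n$, there are $k$ PSDDs of size $O(n^2)$ that are $(k-1)$-compatible and whose product requires decomposable ACs of size $2^{\Omega(\sqrt{n\log n})}$. Moreover, under the Exponential Time Hypothesis, no algorithm decides in time $2^{o(\sqrt{n\log n})}$ whether $k$ such PSDDs have a non-zero product.*

## 5 Multiplying $k$ PSDDs

The examples behind Theorem 6 have a cycle as their overlap graph. A *theta graph*, which consists of two nodes joined by three paths, allows harder examples, since it can carry an expander. The shortest cycle of a theta graph on $k$ nodes can have $\lceil2k/3\rceil$ nodes. Any smaller set of nodes then induces a forest, to which Theorem 1 applies.

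**Theorem 7** *Let $2\le j<2k/3$. For arbitrarily large $n$, there are $k$ PSDDs of size $O(n)$ that are $j$-compatible and whose product requires decomposable ACs of size $2^{\Omega(n)}$.*

In particular, four pairwise compatible PSDDs can have a product of exponential size.

One might expect other constructions to do better than theta graphs. In a $j$-compatible collection, the overlap graph may be complete, a variable may occur in many vtrees, and different parts of the vtrees may overlap in different patterns. Our next result shows that none of this moves the threshold.

**Theorem 8** *Let $2k/3\le j\le k$ and $j\ge2$. For every integer $R\ge2$, any $k$ vtrees over $n\ge2$ variables that are $j$-compatible have an $(a,c)$-separator with*

$$a=O\!\left(\frac{n\log R}{R}\right)\qquad\text{and}\qquad c=2^{O(R^2)}.$$

*It can be found in time $n^{O(1)}2^{2^{O(R)}}$.*

The proof refines the pieces repeatedly, and studies the graph in which two pieces are adjacent when they share a variable. Local compatibility ensures that two pieces of the same vtree at distance at most $j$ were a single piece one refinement earlier. Now three paths of length about $j/2$ from a common piece contain more than $3j/2\ge k$ pieces, all within distance $j$ of each other. Two of these must belong to the same vtree. Hence, any substantial branching shrinks when a refinement is undone. Viewed through sufficiently coarse pieces, neighborhoods grow only linearly, and this yields a separator.

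**Theorem 9** *Let $2k/3\le j\le k$ and $j\ge2$. Any $k$ PSDDs of size at most $2^{\sqrt n}$ that are $j$-compatible can be multiplied into a decomposable and deterministic AC in time*

$$2^{O(n\log\log n/\sqrt{\log n})}.$$

By Theorems 7 and 9, $j$-compatibility guarantees subexponential multiplication of $k$ polynomial-size PSDDs exactly when $j\ge2k/3$.

## 6 Related Work

Polytime products under a common vtree go back to structured DNNF [Pipatsrisawat and Darwiche, 2008] and PSDDs [Shen et al., 2016]. Vergari et al. [2021] study compatibility for more general circuits, together with hardness in its absence. Zhang et al. [2025] multiply two circuits with different vtrees by restructuring, with efficient algorithms for contiguous circuits. Their view of a structured circuit as a tree of latent variables also underlies Theorem 2, which combines it with standard jointree compilation [Darwiche, 2003]. We are not aware of earlier bounds for products under local compatibility.

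In phylogenetics, compatibility is the existence of a supertree [Aho et al., 1981]. Gluing $k$ compatible trees along their leaves gives a graph of treewidth at most $k$ [Bryant and Lagergren, 2006], while two arbitrary trees can give linear treewidth [Kelk et al., 2018]. Theorems 4 and 8 address the range between these cases. Theorem 1 is a tree analogue of the passage from pairwise to global consistency in acyclic databases [Beeri et al., 1983].

The closest precedent for the contrast between three and four PSDDs is in graph layouts. Graphs with three-track layouts are planar, whereas Dujmović et al. [2016], building on Bourgain and Yehudayoff [2013], constructed expanders with four-track layouts. We use their expanders, and the case $k=4$ of Theorem 7 is essentially a translation of their result into circuits. Our argument that expanders give hard CNFs follows Bova et al. [2014, 2016]; see Amarilli et al. [2020] for a general form.

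Three other ingredients are borrowed. Theorem 3 adapts the counting of conditional distributions, with prime numbers as parameters, that Shen et al. [2016] used for summing out. The choice of two sparse levels in Theorem 4 follows Lipton and Tarjan [1979]. The last step of Theorem 8 uses the random partition of Calinescu et al. [2001], with a ball-growth analysis in the manner of Fakcharoenphol et al. [2004].

## 7 Conclusion

We showed that local compatibility of vtrees permits subexponential multiplication exactly when it extends to every two thirds of the factors. For pairwise compatible PSDDs, we determined the worst-case size of the product up to a constant in the exponent, for every fixed number of factors. We have not determined the exact exponent when $k\ge4$ and $2k/3\le j<k$. It lies between the bounds of Theorems 6 and 9.

## A Proofs

**Proof of Theorem 1** Compatible vtrees agree, since projections compose. Conversely, consider two vtrees that agree. If they share no variable, join them under a new root. Otherwise, each is obtained from their common projection by attaching subtrees of private variables, on the left or right, at points along its edges or above its root. Make the attachments of both vtrees, keeping the order of each vtree's own attachments along every edge. The result projects onto both.

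If the overlap graph is a forest, list the vtrees so that each overlaps at most one predecessor. Each vtree then agrees with any common vtree of its predecessors, so we can add them one at a time. $\square$

**Proof of Theorem 2** We express the product as a graphical model with latent variables, build a jointree for it, and compile the jointree.

*The model.* For each node $u$ of each vtree, introduce a latent variable $H_u$ ranging over the at most $s$ PSDD nodes for $u$. At a vtree root, its only value is the PSDD root. For an internal node $u$, introduce a factor over $H_u,H_{u^l},H_{u^r}$ that equals $\alpha$ if $(H_{u^l},H_{u^r},\alpha)$ is an element of $H_u$, and $0$ otherwise. For a leaf $u$ with variable $X$, introduce a factor over $H_u,X$ that gives the value of node $H_u$ at $X$.

Let $F(\mathbf X,\mathbf H)$ be the product of these factors. Expanding the PSDDs shows that their product is $\sum_{\mathbf h}F(\mathbf x,\mathbf h)$. Since primes are mutually exclusive, each $\mathbf x$ has at most one $\mathbf h$ with $F(\mathbf x,\mathbf h)\ne0$.

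*The jointree.* We delete vertices recursively from the interaction graph of $F$. Consider a connected component of the remaining graph, and let $\mathbf Y$ be its set of non-latent variables.

If $|\mathbf Y|\ge2$, take the assumed separator for $\mathbf Y$ and delete its variables. Write each cut as $K\cap\mathbf Y$, where $K$ is the clade of an original vtree node $u$, and delete $H_u$ if it lies in the component. Consider a path between two non-latent variables whose inner vertices are latent. It stays in one vtree, and it must visit $H_u$ if exactly one endpoint is under node $u$ of that vtree. Hence, if the path survives, its endpoints are linked. Each new component therefore has at most $|\mathbf Y|/2$ non-latent variables.

If $|\mathbf Y|=1$, delete that variable. If $\mathbf Y=\emptyset$, the component lies within the latent variables of one vtree, and so has a jointree with clusters of at most three variables.

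Give each recursive call a cluster containing all vertices deleted by it and by its ancestors. Attach the jointrees of the final components, adding to their clusters the vertices deleted by their ancestors. This is a jointree for $F$ with $O(n)$ clusters, each having at most $2^{W+1}s^3$ instantiations.

*The circuit.* A jointree can be converted into a smooth, decomposable and deterministic AC in time polynomial in the number of factors and linear in the total number of cluster instantiations [Darwiche, 2003]. We do this for $F$. A *complete subcircuit* is obtained by descending from the root, choosing one child of each $+$-node and all children of each $*$-node. It determines an instantiation $(\mathbf x,\mathbf h)$. Call it *positive* if all its parameters are non-zero. By determinism and the uniqueness of $\mathbf h$, each $\mathbf x$ belongs to at most one positive complete subcircuit.

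In linear time, remove all nodes and edges that lie on no positive complete subcircuit. If nothing remains, output $0$. Otherwise, replace the latent indicators by $1$. The result is decomposable and represents $\sum_{\mathbf h}F$.

Suppose some $+$-node now has two non-zero children under an instantiation $\mathbf x$. Take a positive complete subcircuit through this node. Its part below the node can be replaced in two ways that are positive and consistent with $\mathbf x$, one through each child. By smoothness and decomposability, this gives two positive complete subcircuits with the same instantiation of $\mathbf X$, a contradiction. The circuit is therefore deterministic. $\square$

**Proof of Theorem 3** Take blocks $\mathbf B_1,\dots,\mathbf B_k$ of $m$ ordered variables each, with indices modulo $k$. Let $p_c$ be the $c$-th prime number. Distribution $Pr_i$ is over $\mathbf B_i$ followed by $\mathbf B_{i+1}$, and makes $\mathbf B_i$ uniform. Given $\mathbf B_i$, the variables of $\mathbf B_{i+1}$ are independent. They are uniform if $\mathbf B_i$ has even parity, and otherwise the $c$-th one is true with probability $p_c/(1+p_c)$.

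Each $Pr_i$ has a right-linear PSDD of size $O(m)$, which remembers only the parity. The vtrees agree pairwise and their overlap graph is a $k$-cycle, so they are $(k-1)$-compatible by Theorem 1.

Consider any PSDD for the normalized product, which is strictly positive. Let $X\in\mathbf B_i$ be the rightmost leaf of its vtree. An instantiation of all other variables selects one element at each step down the rightmost path. Thus the conditional distribution of $X$ is that of some PSDD node for leaf $X$.

Set $\mathbf B_{i+1}$ to $(b_1,\dots,b_m)$, and set all remaining variables other than $X$ to $0$. Since $k\ge3$, the block $\mathbf B_{i-1}$ is all zero, so only $Pr_i$ varies with $X$. The conditional odds of $X$ are

$$\prod_{c=1}^m\frac{2\,p_c^{\,b_c}}{1+p_c}.$$

These $2^m$ numbers are distinct by unique factorization, so the PSDD has at least $2^m=2^{n/k}$ nodes. $\square$

**Proof of Theorem 4** Call $S\subseteq\mathbf X$ *closed* if, for each $i$, the set $S\cap\mathbf X_i$ is empty or a clade of $v_i$. There are $O(n^3)$ closed sets, and $\mathbf X$ is one of them. Let $S$ be minimal among closed sets with more than $n/2$ variables, and write $S_i=S\cap\mathbf X_i$. Then $|S|\ge2$. Both $\mathbf X\setminus S$ and every proper closed subset of $S$ have at most $n/2$ variables.

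For $Y\subseteq\mathbf X_i$, let $\mathrm{cl}_i(Y)$ be the smallest clade of $v_i$ containing $Y$, with $\mathrm{cl}_i(\emptyset)=\emptyset$. Empty sets are ignored when we list cuts.

*Case 1: $\mathrm{cl}_{i'}(S_i\cap S_{i'})=S_{i'}$ for all $i\ne i'$.* If one $S_i$ were empty or a singleton, all three would equal it, contradicting $|S|\ge2$. So each $S_i$ splits into a left clade $L_i$ and a right clade $R_i$, and both meet each of the other sets $S_{i'}$.

The vtrees $v_i$ and $v_{i'}$ have the same projection on $S_i\cap S_{i'}$. Comparing its root split in the two vtrees gives $L_i\cap S_{i'}=L_{i'}\cap S_i$, and likewise on the right. Hence $\bigcup_iL_i$ and $\bigcup_iR_i$ are disjoint, proper closed subsets of $S$. The six cuts $L_i,R_i$ form a separator.

*Case 2: some pair violates this condition.* Index the vtrees modulo 3 so that $\mathrm{cl}_1(S_0\cap S_1)\ne S_1$. Define $K_t=S_t$ for $t\le0$, and

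$$K_{t+1}=\mathrm{cl}_{t+1}(K_t\cap S_{t+1})\qquad\text{for }t\ge0.$$

Each $K_t$ is contained in $S_t$. For all $t$, we have

$$K_{t+1}\cap S_t=K_t\cap S_{t+1}\qquad\text{and}\qquad K_{t+3}\subseteq K_t.\tag{1}$$

The equality is immediate if $t<0$ or if its right side is empty. Otherwise, the right side is a clade of the common projection of $v_t$ and $v_{t+1}$. It therefore equals $K'\cap\mathbf X_t$ for a clade $K'$ of $v_{t+1}$, and $K_t\cap S_{t+1}\subseteq K_{t+1}\subseteq K'$ gives the equality. The inclusion is immediate for $t\le0$, and follows for larger $t$ by induction, since $\mathrm{cl}$ is monotone.

By (1), the sets $K_t$ with $t\equiv i$ decrease to a limit $K_i^*$. The limits are reached in $O(n)$ steps, because the sequence is periodic once $K_{t+3}=K_t$ for some $t\ge0$. Any two indices are consecutive modulo 3, so (1) also shows that $S^*=\bigcup_iK_i^*$ satisfies $S^*\cap\mathbf X_i=K_i^*$. Thus $S^*$ is closed. It is a proper subset of $S$ since $K_1\ne S_1$, and so $|S^*|\le n/2$.

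Let $Z_t=K_{t-3}\setminus K_t$, which is empty for $t\le0$. The sets $Z_t$ with $t\equiv i$ partition $S_i\setminus S^*$, and (1) gives

$$Z_t\cap S_{t+1}=Z_{t+1}\cap S_t.$$

So among the sets with index congruent to $t+1$, only $Z_{t+1}$ can meet $Z_t$. It follows that $Z_t\cap Z_{t'}=\emptyset$ whenever $|t-t'|\ge2$.

Cut the six clades $S_i$ and $K_i^*$. If $|S\setminus S^*|\le n/2$, we are done. Otherwise, let $\tau$ be least such that $|Z_1\cup\dots\cup Z_\tau|>n/2$. The sets $D_t=Z_t\cap Z_{t+1}$ are pairwise disjoint. We can therefore choose

$$t_1\in[\tau-\ell,\tau-1],\qquad t_2\in[\tau,\tau+\ell-1]$$

with $|D_{t_1}|,|D_{t_2}|\le n/\ell$. Delete $D_{t_1}\cup D_{t_2}$, and cut $K_t$ in $v_t$ for $t_1-2\le t\le t_2$. This adds at most $2\ell+2$ cuts. Every piece now lies within one of the five sets

$$\mathbf X\setminus S,\qquad S^*,\qquad\bigcup_{t\le t_1}Z_t,\qquad\bigcup_{t>t_2}Z_t,\qquad\bigcup_{t_1<t\le t_2}Z_t.$$

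After the deletion, these sets are disjoint, and each of the first four has at most $n/2$ variables. The pieces that make up the fifth are the individual sets $Z_t$, of which there are at most $2\ell-1$.

The vtrees $v_t|Z_t$, for $t_1<t\le t_2$, agree pairwise, and only consecutive ones overlap. By Theorem 1, they have a common vtree $u$. If $u$ has at most $n/2$ variables, we are done. Otherwise, take a lowest node of $u$ with more than $n/2$ variables, and let $C_1,C_2$ be the clades of its children. They divide $u$ into at most three parts, each with at most $n/2$ variables.

Each non-empty $C_r\cap Z_t$ equals $K'\cap Z_t$ for a clade $K'$ of $v_t$, and we cut that clade. This adds at most $4\ell-2$ cuts, after which linked variables of the fifth set lie in the same part of $u$. In total, we have deleted at most $2n/\ell$ variables and made at most $6\ell+6$ cuts. Every step takes polytime. $\square$

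**Proof of Theorem 5** Consider a set of $y\ge2$ variables. If $y\le\log s$, delete all of them, at cost $y\le\sqrt{y\log s}$. Otherwise, apply Theorem 4 to the projected vtrees with $\ell=\lceil\sqrt{y/\log s}\,\rceil$. The cost is

$$2y/\ell+(6\ell+6)\log s=O(\sqrt{y\log s}).$$

Theorem 2 now applies with $\omega(y)=O(\sqrt{y\log s})$. Summing the geometric series gives $W=O(\sqrt{n\log s})$. $\square$

The next two proofs rely on three known results.

1. The support of a decomposable AC has a DNNF circuit of the same size: replace $+$ and $*$ by or and and, and each parameter by whether it is positive. Existentially quantifying variables does not increase DNNF size [Darwiche, 2001].

2. A *rectangle* is a set of instantiations that is a Cartesian product across some partition of the variables into two parts. It is *balanced* if each part has at least a third of the variables. The models of a DNNF of size $S$ are a union of $O(S)$ balanced rectangles, whose partitions may differ [Bova et al., 2016].

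3. There are $\epsilon>0$ and arbitrarily large bipartite graphs $G$, with ordered sides $A,B$ of $N$ vertices each, that have the following properties. Every set $U$ of at most $N/2$ vertices on either side has at least $(1+\epsilon)|U|$ neighbors. The edges split into three *monotone* matchings $M_1,M_2,M_3$, meaning that sorting a matching by its endpoints in $A$ or in $B$ gives the same order [Dujmović et al., 2016, Theorem 2; expansion on both sides is their Lemma 9].

All degrees in $G$ are 2 or 3. Let $\Delta_G$ be the CNF with one variable per edge and one clause per vertex, stating that some edge at that vertex is true. It has $m\in[2N,3N]$ variables and $2N$ clauses.

**Lemma 1** *Every DNNF for $\Delta_G$ has size $2^{\Omega(m)}$.*

**Proof** By Result 2, it suffices to show that a balanced rectangle of models contains a $2^{-\Omega(m)}$ fraction of all models. Let $(E_1,E_2)$ be its partition. Call a vertex *mixed* if it has edges in both parts, and let $\mu$ be the number of mixed vertices.

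Let $U_r$ be the set of vertices whose edges all lie in $E_r$. By symmetry, assume $|U_1|\le N$ and $b:=|U_1\cap B|\le|U_1\cap A|$, so that $b\le N/2$. Any $b$ vertices of $U_1\cap A$ have at least $(1+\epsilon)b$ neighbors, each mixed or in $U_1\cap B$. Hence $\mu\ge\epsilon b$. Counting $E_1$ by its endpoints in $B$ gives $m/3\le3(b+\mu)$. Thus $\mu=\Omega(m)$. Since degrees are bounded, we can select $\Omega(m)$ mixed vertices at pairwise distance at least 4.

Let $u$ be a selected vertex. Suppose one member of the rectangle falsified all $E_1$-edges at $u$ and another falsified all $E_2$-edges at $u$. Combining them would give a non-model. So there is a proper subset $F_u$ of the edges at $u$ such that every member makes some edge of $F_u$ true.

Let $W_u$ be the set of at most nine edges that touch a neighbor of $u$. These sets are disjoint for different selected vertices. Any model remains a model when $F_u$ is set to false and $W_u\setminus F_u$ to true, because $u$ and each of its neighbors have an edge in $W_u\setminus F_u$. So in a uniformly random model, conditioned on all variables outside $W_u$, the set $F_u$ is entirely false with probability at least $2^{-9}$. By the chain rule, the rectangle has probability at most $(1-2^{-9})^{\Omega(m)}$. $\square$

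**Proof of Theorem 6** Let $\Delta$ be a CNF with $m$ variables and $O(m)$ clauses. Divide the clauses into $h=O(m/\log m)$ groups of at most $\lceil\log m\rceil$ clauses. Introduce variables $Y^i_{r,c}$ for $1\le i\le k$, $1\le r\le h$ and $1\le c\le m$. Then $n=khm=O(m^2/\log m)$, so $m=\Omega(\sqrt{n\log n})$.

Each PSDD is right-linear, and is uniform on the models of the following constraint.

- For $2\le i\le k$, PSDD $i$ reads the pairs $Y^{i-1}_{r,c},Y^i_{r,c}$ in lexicographic order of $(r,c)$. It requires the two variables of each pair to be equal.
- PSDD 1 reads the variables $Y^1_{r,c}$ in lexicographic order. For $r\ge2$, it reads $Y^k_{r-1,c}$ just before $Y^1_{r,c}$ and requires them to be equal. It also requires each row $(Y^1_{r,1},\dots,Y^1_{r,m})$ to satisfy the $r$-th group of clauses.

PSDD 1 remembers one bit and the set of satisfied clauses in the current group. It therefore has $O(m)$ states per position and size $O(mn)=O(n^2)$. The others have size $O(n)$. The vtrees agree pairwise and overlap only along a $k$-cycle, so they are $(k-1)$-compatible.

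The product is non-zero exactly when all rows are equal and satisfy $\Delta$. Take $\Delta=\Delta_G$, and existentially quantify all but one row. By Result 1 and Lemma 1, every decomposable AC for the product has size $2^{\Omega(m)}$.

For the last claim, the Exponential Time Hypothesis implies that 3-CNFs with $m$ variables and $O(m)$ clauses cannot be decided in time $2^{o(m)}$ [Impagliazzo et al., 2001]. Our construction takes polytime. It either finds an unsatisfiable group of clauses, or yields PSDDs whose product is non-zero iff $\Delta$ is satisfiable. $\square$

**Proof of Theorem 7** The hypothesis implies $k\ge4$. Choose integers $d_1,d_2,d_3$, as equal as possible, with sum $k+1$. Let $\Theta$ consist of two end nodes joined by three paths with $d_1,d_2,d_3$ edges. It is a simple graph on $k$ nodes, and its shortest cycle has

$$k+1-\lceil(k+1)/3\rceil=\lceil2k/3\rceil>j$$

nodes.

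Take $G$ from Result 3. For each edge $e\in M_r$, introduce $d_r$ variables $e^1,\dots,e^{d_r}$, called the copies of $e$. We associate with each node of $\Theta$ a right-linear PSDD that is uniform on the models of a constraint.

- The first end node reads the first copies of all edges, sorted by their endpoints in $A$. It requires a true edge at every vertex of $A$.
- The second end node reads the last copies, sorted by their endpoints in $B$. It requires a true edge at every vertex of $B$.
- The $t$-th inner node of path $r$ reads the pairs $e^t,e^{t+1}$ for $e\in M_r$, in the order of $M_r$. It requires $e^t=e^{t+1}$.

Each constraint needs two states per position, so each PSDD has size $O(n)$, where $n=\Theta(m)$.

Two vtrees overlap only if they are adjacent in $\Theta$. They then share one copy of one matching, which they order in the same way because the matching is monotone. Any $j$ nodes of $\Theta$ induce a forest, so the vtrees are $j$-compatible by Theorem 1.

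The product is non-zero exactly when all copies of each edge are equal and their values satisfy $\Delta_G$. Result 1 and Lemma 1 give the bound $2^{\Omega(m)}=2^{\Omega(n)}$. $\square$

The following lemma is the only place where the upper bound uses $j\ge2k/3$.

**Lemma 2** *Let $j\ge2$ and $k\le3j/2$. Suppose a graph has its vertices colored with $k$ colors, so that distinct vertices at distance at most $j$ have different colors. If all vertices are within distance $\rho$ of one vertex, then there are at most $k^{2j}(\rho+1)$ vertices.*

**Proof** All degrees are less than $k$. The graph cannot contain three paths of length $j$ that start at the same vertex and are otherwise disjoint. Indeed, their initial segments of lengths $\lfloor j/2\rfloor,\lfloor j/2\rfloor,\lceil j/2\rceil$ would contain $\lfloor3j/2\rfloor+1>k$ vertices at pairwise distance at most $j$.

Take a breadth-first spanning tree of depth at most $\rho$. Call a vertex *tall* if it is the root or has a descendant $j-1$ levels below it. The parent of a tall vertex is tall. A vertex of depth at least $j$ has at most one tall child, since two tall children and the path toward the root would give three paths as above. Hence each level has at most $k^j$ tall vertices.

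Every vertex is at most $j-1$ levels below a tall vertex, and each tall vertex accounts in this way for at most $k^j$ vertices. $\square$

**Proof of Theorem 8** If $n<4k^R$, cut every leaf of every vtree. No two variables are then linked, and we are done. Assume from now on that $\theta=n/(4k^R)\ge1$.

For each set $J$ of $j$ indices, fix a common vtree $v_J$ of the vtrees indexed by $J$. It can be found top-down in polytime. At the root, each vtree goes entirely left, goes entirely right, or is split at its own root. Among these $3^j$ options, take any that places no variable on both sides and leaves neither side empty. Such an option exists by compatibility, and the two subproblems are compatible because they are projections.

*Step 1: successive refinements.* We define increasing sets of cuts $\Pi_0\subseteq\Pi_1\subseteq\cdots$. To obtain $\Pi_0$, repeatedly cut, in each vtree, a lowest clade that has at least $\theta$ variables outside the earlier cuts of that vtree. This makes at most $4k^R$ cuts per vtree. Every resulting piece has at most $2\theta=n/(2k^R)$ variables.

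To obtain $\Pi_{t+1}$, consider each $J$, each $i\in J$, and each cut $K$ of $v_i$ in $\Pi_t$. Choose a clade $\widehat K$ of $v_J$ with $\widehat K\cap\mathbf X_i=K$. For every $i'\in J$, add $\widehat K\cap\mathbf X_{i'}$ as a cut of $v_{i'}$, unless it is empty. Then

$$|\Pi_t|\le4k^{R+1}(k2^k)^t.\tag{2}$$

Let $G_t$ be the graph whose vertices are the pieces under $\Pi_t$, with two pieces adjacent when they share a variable. A piece of $v_i$ has color $i$. Each piece of $G_{t+1}$ lies in a unique piece of the same color in $G_t$, its *parent*. Taking parents preserves adjacency. We claim:

$(\ast)$ *Two pieces of $G_{t+1}$ with the same color and at distance at most $j$ have the same parent.*

Let the common color be $i$. A path of length at most $j$ between the pieces uses at most $j$ colors, all contained in some $J$. Let $K$ be a cut of $v_i$ in $\Pi_t$, and let $\widehat K$ be the clade chosen for it in $v_J$. Each piece on the path lies entirely inside or entirely outside $\widehat K$. Consecutive pieces share a variable, so all lie on the same side. The endpoints are thus on the same side of every such $K$, which proves $(\ast)$.

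*Step 2: balls have few ancestors.* Put $g=k^{2j}(R+1)$ and $T=R+Rkg$. Fix a piece $P$ of $G_T$. For $\rho\le R$ and $t\le T$, let $N(\rho,t)$ be the number of ancestors in $G_t$ of the pieces within distance $\rho$ of $P$. Clearly $N(\rho,t-1)\le N(\rho,t)$.

Since $j\ge2$, property $(\ast)$ shows that a piece and its neighbors have at most $k$ parents in total. Hence

$$N(\rho+1,t-1)\le k\,N(\rho,t).\tag{3}$$

We also have

$$N(\rho,t)>g\quad\Longrightarrow\quad N(\rho,t-1)<N(\rho,t).\tag{4}$$

To see this, consider the subgraph of $G_t$ induced by the $N(\rho,t)$ ancestors. Within this subgraph, all vertices are at distance at most $\rho$ from the ancestor of $P$. If they all have different parents, then $(\ast)$ shows that the subgraph satisfies the hypothesis of Lemma 2. It then has at most $g$ vertices, which proves (4).

Suppose that $\rho<R$, $t\ge kg$ and $N(\rho,t)\le g$. One application of (3), followed by at most $kg-g$ applications of (4), gives $N(\rho+1,t-kg)\le g$. Starting from $N(0,T)=1$, we obtain $N(R,R)\le g$.

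Call the pieces of $G_R$ *labels*. Let $B(P,\rho)$ be the set of labels that are ancestors of pieces within distance $\rho$ of $P$ in $G_T$. We have shown that

$$1\le|B(P,\rho)|\le g\qquad\text{for all }P\text{ and }0\le\rho\le R.$$

*Step 3: the separator.* We use the cuts $\Pi_T$. By (2) and $T=O(R^2)$, there are $2^{O(R^2)}$ of them.

Choose a uniformly random order of the labels and, independently, a uniformly random $\rho\in\{1,\dots,R-1\}$. The *center* of a piece $P$ of $G_T$ is the first label in $B(P,\rho)$. Delete each variable whose pieces do not all have the same center.

Fix a variable and a piece $P$ containing it. Any other piece $P'$ containing it is adjacent to $P$, so

$$B(P,\rho-1)\subseteq B(P',\rho)\subseteq B(P,\rho+1).$$

The variable therefore survives if the first label of $B(P,\rho+1)$ lies in $B(P,\rho-1)$. Using $1-z\le\ln(1/z)$ and telescoping, its deletion probability is at most

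$$\frac1{R-1}\sum_{\rho=1}^{R-1}\ln\frac{|B(P,\rho+1)|}{|B(P,\rho-1)|}\le\frac{2\ln g}{R-1}.$$

Some choice of order and radius thus deletes $O(n\log R/R)$ variables. By (2), there are $2^{O(R)}$ labels, so we can try all choices within the stated time.

Finally, linked surviving variables have the same center, so each connected component has a single center $\lambda$. If a piece has center $\lambda$, then its ancestor in $G_R$ is within distance $R$ of $\lambda$. Applying the argument for (3) $R$ times, the ball of radius $R$ around $\lambda$ in $G_R$ has at most $k^R$ ancestors in $G_0$. These contain the whole component, and each has at most $n/(2k^R)$ variables. The component therefore has at most $n/2$ variables. $\square$

**Proof of Theorem 9** We may assume that $n$ is large. Let $R=\lfloor\gamma\sqrt{\log n}\rfloor$, where the constant $\gamma>0$ is small enough that Theorem 8 uses at most $n^{1/4}$ cuts. We use this same $R$ for every projection of the vtrees. Since $\log s\le\sqrt n$, Theorem 2 applies with

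$$\omega(y)=O(y\log R/R)+n^{3/4}.$$

Hence

$$W=O\!\left(\frac{n\log R}{R}+n^{3/4}\log n\right)=O\!\left(\frac{n\log\log n}{\sqrt{\log n}}\right).$$

The factor $s^{O(1)}=2^{O(\sqrt n)}$ and the time $2^{n^{o(1)}}$ spent finding separators are absorbed by this bound. $\square$
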